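# On the Width of Laplace-Gated Hierarchical Mixtures of Experts: Exterior Covariates and the Parity of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian hierarchical mixture of experts (HMoE) with Laplace gates, over-specified expert slopes are estimated at the rate $n^{-1/4}$ when the number of fitted experts is fixed. We determine how much of this survives when that number is unbounded and the variances range over an interval. If the covariates lie in the interior of the set of admissible gate centres, we construct models with equal densities and different slopes, and $o(n)$ fitted experts already rule out consistency. If some covariates lie outside that set, the rate $n^{-1/4}$ holds with a constant independent of the number of experts, for non-degenerate true gates and separated groups. When the true gate is constant, the answer depends on the parity of the dimension: the rate is $n^{-1/4}$ in odd dimensions and can be polynomially slower in even dimensions.

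## 1 Introduction

A mixture of experts (MoE) combines regression models through input-dependent weights [11]. Its hierarchical version first selects a group and then an expert in that group [13]. Nguyen, Han, Harris, Saria and Ho [16] studied the two-level Gaussian HMoE with the Laplace gate of [7]. With this gate at both levels, their Theorem 3 gives the rate $\widetilde O_P(n^{-1/4})$ for over-specified slopes. Unlike their Softmax exponents, this exponent does not depend on the number of fitted experts per group, which we call the *width*.

Their constant, however, comes from a compactness argument at a fixed width. It is natural to hope that the theorem holds uniformly in the width, so that no bound on the number of experts has to be chosen. We show when this is true and construct examples where it is false.

**Related works.** Fixed-width rates were studied for covariate-free gates in [10], Softmax gates in [17], and Laplace gates in [7, 16]. The last three use the Voronoi losses of [14]. Zhang and Zhang [26] determined the order of the polynomial system of [9] that governs intercepts and variances. They also showed that synchronized copies of Softmax experts leave the density unchanged.

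Without a bound on the number of components, Zhang and Volgushev [25] proved that the nonparametric maximum likelihood estimator adapts to finite Gaussian and Poisson mixtures. Nonparametric mixtures of regressions are studied in [12], and infinite mixtures of experts in [19]. Infinite location-scale Gaussian mixtures are not identifiable in general; see [23] and the recent study [18]. We know of no published slope rate for a gated model that is uniform in the width, and of no published lower bound for Laplace gating that depends on the width.

**Contributions.**

**1. A sharp rate for every width.** When covariates reach outside the set of admissible centres, the Hellinger distance dominates a quadratic Voronoi loss uniformly in the width (Theorem 1). This holds although the fitted intercepts and variances are not identifiable. Under a condition on the variance range, it gives the rate $\widetilde O_P(n^{-1/4})$ even for the nonparametric maximum likelihood estimator.

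**2. Exact non-identifiability.** When the covariates stay in the interior of that set, true slopes can be erased and false ones inserted without changing the density. The true centres can be anywhere (Theorem 3).

**3. A parity dichotomy.** For a constant true gate, the rate $n^{-1/4}$ is uniform in the width in odd dimensions. In even dimensions it fails by a power of $n$ unless the covariates cover all admissible centres (Theorem 4).

**Organization.** Section 2 sets up the model and Section 3 states the results. Section 4 discusses their limits. The main proofs are in Section 5 and the remaining ones in the appendices.

**Notations.** Throughout, $d\ge2$, $K(x)=e^{-|x|}$ on $\mathbb R^d$, and $L=1-\Delta$. The Fourier transform of $K$ is a positive multiple of $(1+|\xi|^2)^{-(d+1)/2}$. We write $\phi(\cdot|t,\nu)$ for the $N(t,\nu)$ density and $\mathbf e_l$ for the coordinate vectors. Positive constants $c,C$ may depend on the true model, the parameter sets and the covariate law, but never on the width or on $n$.

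## 2 Preliminaries

### 2.1 Problem Setup

Gate centres lie in $\Omega\subset\mathbb R^d$. An expert is a triple $\theta=(\eta,\tau,\nu)\in E\times I\times J$, with density $\phi_\theta(y|x)=\phi(y|\eta\cdot x+\tau,\nu)$.

A model $G$ has $k_1$ groups. Group $g$ has a weight $q_g\ge q_0>0$, with $\sum_gq_g=1$, a centre $a_g\in\Omega$, and a probability measure $\mu_g$ on pairs $(\omega,\theta)$. Its density is
$$p_G(y|x)=\sum_{g=1}^{k_1}\pi_g(x)\,\frac{\int K(x-\omega)\phi_\theta(y|x)\,d\mu_g}{\int K(x-\omega)\,d\mu_g},\qquad \pi_g(x)=\frac{q_gK(x-a_g)}{\sum_{g'}q_{g'}K(x-a_{g'})}.\tag{1}$$
For discrete $\mu_g$, this is the Laplace-Laplace model of [16], with biases written as weights and inner biases unrestricted. For $k_1=1$ it is the model of [7].

Let $\mathcal G_k$ be the class in which every $\mu_g$ has at most $k$ atoms, and let $\mathcal G_\infty$ allow arbitrary $\mu_g$. In the subclass $\mathcal G_k^\delta$, slopes in the supports of different $\mu_g$ are at least $\delta>0$ apart. This is no restriction when $k_1=1$.

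The true model $G_*$ has outer parameters $(q_g^*,a_g^*)$ and $k_2^*$ experts per group. We index its experts by $j=1,\dots,m$, where $m=k_1k_2^*$. Expert $j$ has inner weight $c_j>0$, centre $\omega_j$ and parameter $\theta_j=(\eta_j,\tau_j,\nu_j)$. In a term indexed by $j$, the letter $g$ denotes the group of $j$ unless it is summed over.

**Maximum likelihood estimation (MLE).** Given $n$ i.i.d. observations from $G_*$ and any width $k_n\in[k_2^*,\infty]$, let $\widehat G_n$ maximize the likelihood over $\mathcal G^\delta_{k_n}$. This class is weakly compact, so a maximizer exists.

**Assumptions.** The first two are always in force.

*(A.1) $\Omega$ is compact and convex with $0$ in its interior, $E$ is a closed ball, and $I\subset\mathbb R$ and $J\subset(0,\infty)$ are compact intervals. The true centres and experts are interior points. The covariate $X$ has a bounded density with compact support $\mathcal X$.*

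*(A.2) The true slopes are distinct, and those of different groups are more than $\delta$ apart.*

*(A.3) (Non-degenerate gates.) If $k_1=1$, the $\omega_j$ are not all equal. If $k_1\ge2$, then $k_2^*\ge2$, the centres within each true gate (outer or inner) are distinct, and no two groups have the same measure $\sum_jc_j\delta_{\omega_j}$.*

*(A.4) (Exterior covariates.) The density of $X$ is bounded away from zero on a closed ball $B$ disjoint from $\Omega$.*

### 2.2 Density Estimation

Define the Hellinger error and the slope loss by
$$h(G)^2=\tfrac12\,\mathbb E_X\!\int(\sqrt{p_G}-\sqrt{p_{G_*}})^2dy,\qquad \mathcal S(G)=\sum_gq_g\int\min_j|\eta-\eta_j|^2\,d\mu_g .$$

**Proposition 1.** *Assume (A.3), (A.4) and $\max J<2\max_j\nu_j$. For every sequence of widths $k_n\in[k_2^*,\infty]$,*
$$h(\widehat G_n)=O_P\big(n^{-1/2}(\log n)^{(d+3)/2}\big).$$

The proof, in Appendix A, uses Theorem 1 to bound the local entropy.

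**From close densities to lower bounds.** Let $\mathsf s_G$ be the law of $\eta$ under $\sum_gq_g\mu_g$. Then $W_2(\mathsf s_G,\mathsf s_{G_*})\ge\mathcal S(G)^{1/2}$. If $h(G)\le(8n)^{-1/2}$, the two laws of the sample are within $1/2$ in total variation. Le Cam's two-point argument then gives, for every estimator $\widehat{\mathsf s}$,
$$\max_{G'\in\{G,G_*\}}\mathbb P_{G'}\Big(W_2(\widehat{\mathsf s},\mathsf s_{G'})\ge\tfrac12\mathcal S(G)^{1/2}\Big)\ge\tfrac14.\tag{2}$$

## 3 Expert Estimation at Unbounded Width

### 3.1 Softmax Inner Gates

We begin with a baseline. It combines Gauss–Hermite quadrature, used for lower bounds in [24, 26], with the synchronized copies of [26].

**Proposition 2.** *Replace the inner kernel $K(x-\omega)$ in (1) by $e^{\omega\cdot x}$, with either a Softmax or a Laplace outer gate. For every $l\ge2$ there is $G\in\mathcal G^\delta_{lk_2^*}$ with $h(G)^2\le Cl^{-l}$ and $\mathcal S(G)^{1/2}\ge c/l$.*

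By (2), a width of order $\log n/\log\log n$ forces an error of order $\log\log n/\log n$.

### 3.2 Laplace Gates with Exterior Covariates

**Challenges.** A Gaussian is exactly a mixture of narrower Gaussians, so we cannot expand the density in $(\tau,\nu)$. Moreover, the numerator and denominator of a wide gate could share an unknown factor. The next lemma, proved in Appendix B, excludes such factors outside $\Omega$.

**Lemma 1.** *Let $\omega_1\ne\omega_2$ be points of $\Omega$, and let $T_1,T_2$ be continuous linear functionals on $C^2(\Omega)$. If*
$$T_j\,K(x-\cdot)=\lambda(x)K(x-\omega_j)\qquad(x\notin\Omega,\ j=1,2),$$
*then $\lambda$ is constant.*

**Voronoi loss.** Put $\xi=(\omega,\eta)$ and $\xi_j=(\omega_j,\eta_j)$. Within each group, let $V_j$ be the set of parameters whose slope is closest to $\eta_j$ among the true slopes of that group, with ties broken by index. Define
$$\mathcal L(G)=\sum_g\big(|q_g-q_g^*|+|a_g-a_g^*|\big)+\sum_j\Big(|\mu_g(V_j)-c_j|+\Big|\int_{V_j}(\xi-\xi_j)\,d\mu_g\Big|+\int_{V_j}|\xi-\xi_j|^2d\mu_g\Big),$$
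minimized over labellings of the fitted groups. The first sum is omitted when $k_1=1$. Clearly $\mathcal S\le\mathcal L$.

**Theorem 1.** *Under (A.3) and (A.4),*
$$\mathcal L(G)\le C\,h(G)\qquad\text{for all }G\in\mathcal G_\infty^\delta .$$
*In particular, under the conditions of Proposition 1, $\mathcal L(\widehat G_n)=\widetilde O_P(n^{-1/2})$ for every sequence of widths.*

**(i) Rates.** Slopes and inner centres converge at the rate $\widetilde O_P(n^{-1/4})$ in weighted root mean square. Their cell averages, the cell masses and the outer gate converge at the rate $\widetilde O_P(n^{-1/2})$.

**(ii) Sharpness.** As in [2], split one true expert into halves with slopes $\eta_j\pm t\mathbf e_1$. Then $\mathcal S\asymp t^2$ and $h\le Ct^2$, so (2) gives the lower bound $cn^{-1/4}$.

A polynomial bound survives without (A.3) and without separation of the groups.

**Theorem 2.** *Under (A.4), there is $\alpha>0$ such that $\mathcal S(G)\le C\,h(G)^\alpha$ for all $G\in\mathcal G_\infty$.*

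### 3.3 Laplace Gates without Exterior Covariates

Neither theorem holds without (A.4).

**Theorem 3.** *Let $\mathcal X\subset\operatorname{int}\Omega$. Suppose that every other expert $j$ in the group of expert 1 satisfies*
$$\nu_j<\nu_1,\qquad \tau_j+(\eta_j-\eta_1)\cdot x\in\operatorname{int}I\quad\text{for all }x\in\mathcal X.$$
*Fix the centres arbitrarily. If $c_1$ is close enough to 1, the following hold.*

*(a) Some $G\in\mathcal G^\delta_\infty$ has $h(G)=0$, while its slopes in this group are exactly $\eta_1$ and one vector that is not a true slope.*

*(b) For all large $k$, some $G\in\mathcal G_k^\delta$ has $\mathcal S(G)\ge c$ and $h(G)\le Ck^{-(d+4)/(2d+4)}$.*

Thus the constant in a fixed-width bound $\mathcal S\le C_kh$ must grow faster than $\sqrt k$. By (2), a width of order $n^{(d+2)/(d+4)}$ forces an error of constant size.

### 3.4 Constant True Gates and the Parity of the Dimension

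For one group, (A.3) excludes exactly the truths whose centres all coincide. These are the mixtures of linear regressions with constant weights, including a single linear regression.

**Theorem 4.** *Let $k_1=1$ and suppose that all true centres coincide.*

*(a) If $d$ is odd and (A.4) holds, then $\mathcal S(G)\le C\,h(G)$ for all $G\in\mathcal G_\infty$.*

*(b) If $d$ is even and $\Omega\not\subset\mathcal X$, there is $\beta<1$ with the following property. For every small $\varepsilon>0$, some $G$ of finite width has $h(G)\le\varepsilon$ and $\mathcal S(G)\ge c\,\varepsilon^\beta$.*

The cause is that $K$ is the fundamental solution of a multiple of $L^{(d+1)/2}$, which is a differential operator only when $d$ is odd.

### 3.5 Summary of the Findings

The table gives the largest slope error $\mathcal S(G)^{1/2}$ compatible with $h(G)\le n^{-1/2}$ at unbounded width.

| Setting | Slope error |
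|---|---|
| Softmax inner gates | at least $c\log\log n/\log n$ |
| Laplace, (A.3), (A.4), separated groups | $\asymp n^{-1/4}$ |
| Laplace, $k_1=1$, constant gate, (A.4), $d$ odd | $\asymp n^{-1/4}$ |
| The same with $d$ even and $\Omega\not\subset\mathcal X$ | between $cn^{-\beta/4}$ and $Cn^{-\alpha/4}$, with $\beta<1$ |
| Laplace, $\mathcal X\subset\operatorname{int}\Omega$, truths of Theorem 3 | $\asymp1$ |

For one group, under (A.4) and $\Omega\not\subset\mathcal X$, the classification is complete: *the bound $\mathcal S\le Ch$ is uniform in the width if and only if $d$ is odd or the true centres are not all equal.*

## 4 Discussion

The exponent $1/4$ can be made uniform in the width, but not under compactness assumptions alone. It suffices to confine the centres to a region that some covariates leave, provided the true gates are non-degenerate and the groups are separated. As in [16], the constants depend on the truth.

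**Future directions.** We have not found the exact exponent in Theorem 4(b). For $k_1\ge2$, we do not know whether separation of the groups can be dropped from Theorem 1; without it we prove only Theorem 2. The condition on $\max J$ is used only in Proposition 1 and may be unnecessary. We have not treated a Softmax outer gate over Laplace inner gates.

## 5 Proofs for Expert Estimation

**Overview.** The upper bounds continue the model analytically from $B$ to infinity, where experts with different slopes separate. The lower bounds express a false expert through experts with a true slope, and then realize the required weights by Laplace gates.

Let $O=\mathbb R^d\setminus\Omega$, which is connected. The kernel $\bar K(x,\omega)=e^{|x|}K(x-\omega)$ lies between two positive constants. For a unit vector $u$,
$$\bar K(u/\rho,\omega)=\exp\frac{2u\cdot\omega-\rho|\omega|^2}{1+\sqrt{1-2\rho\,u\cdot\omega+\rho^2|\omega|^2}},\tag{3}$$
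which is holomorphic at $\rho=0$ with value $e^{u\cdot\omega}$.

Call a function *regular* if it is real-analytic on $O$ and, along each ray $tu$, extends holomorphically to $t=\infty$. By (3), $T\bar K(x,\cdot)$ is regular for every continuous functional $T$ on $C^2(\Omega)$. We use two standard facts.

**(F1)** If $\sum_jf_j(t)e^{\zeta_jt}=0$, with distinct $\zeta_j\in\mathbb C$ and $f_j$ meromorphic at infinity, then every $f_j$ vanishes. Otherwise one nonzero term would dominate along a suitable complex ray.

**(F2)** Let $W\subset\mathbb C^l$ be a domain containing a real ball $B'$, and let $W'\subset W$ be compact. There are $C$ and $\vartheta\in(0,1)$ such that every bounded holomorphic $f$ on $W$ satisfies
$$\sup_{W'}|f|\le C\|f\|_{L^1(B')}^{\vartheta}\,\sup_W|f|^{1-\vartheta}.$$
This follows from Cauchy's estimates and the two-constants theorem [21, §4.3], applied one variable at a time.

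For a test function $f(x,y)$, put $f^\sharp(x,\theta)=\int f\phi_\theta\,dy$. Its conditional mean under $G$ is
$$E_Gf(x)=\sum_gA_g(x)\int\bar K(x,\omega)f^\sharp(x,\theta)\,d\mu_g,\qquad A_g=\frac{\pi_g}{N_g},\quad N_g=\int\bar K(x,\omega)\,d\mu_g .$$
Our tests are $e^{zy}$ with $|z|\le1$, and $Q(x,y)=\prod_j(y-\eta_j\cdot x)^2$. The latter is a regression version of the squared polynomials used in moment comparison [24]. By Cauchy–Schwarz and (A.4), uniformly over these tests,
$$\|E_Gf-E_{G_*}f\|_{L^1(B)}\le Ch(G).\tag{4}$$
With $\chi_z(\theta)=e^{z\tau+z^2\nu/2}$, we have
$$(e^{zy})^\sharp=e^{z\eta\cdot x}\chi_z,\qquad Q^\sharp=\sum_{l=0}^{2m}Q_l(x,\eta)\,\partial_z^l\chi_z\big|_{z=0}.$$
Here $Q_l$ is homogeneous of degree $2m-l$ in $x$, and $Q_0(x,\eta)=\prod_j((\eta-\eta_j)\cdot x)^2$. For any spherical cap $U$, homogeneity and compactness give
$$\int_UQ_0(u,\eta)\,du\ge c\prod_j|\eta-\eta_j|^2\ge c'\min_j|\eta-\eta_j|^2.\tag{5}$$

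### 5.1 Proof of Theorem 2

Choose a closed cap $U$ and $0<t_0<t_1$ such that $tu\in B$ for $u\in U$ and $t\in[t_0,t_1]$. By convexity, $tu\notin\Omega$ for all $t\ge t_0$. Hence (3) extends to a fixed complex neighbourhood of $[0,1/t_0]$, with bounded modulus and real part at least $c$, uniformly in $u\in U$ and $\omega\in\Omega$.

Averages of $\bar K$ obey the same bounds. Therefore
$$f_u(\rho)=\rho^{2m}(E_GQ-E_{G_*}Q)(u/\rho)$$
is holomorphic and uniformly bounded on that neighbourhood. Since $Q_0(u,\eta_j)=0$,
$$f_u(0)\ge c\sum_gq_g\int Q_0(u,\eta)\,d\mu_g .$$
By (F2), $f_u(0)\le C\|f_u\|^\alpha_{L^1[1/t_1,1/t_0]}$ for some $\alpha\in(0,1)$. Integrate over $U$ and apply Jensen's inequality, (4) and (5). ∎

### 5.2 Proof of Theorem 1

The following lemma is proved in Appendix C.

**Lemma 2.** *Assume (A.3) and (A.4). If $G\in\mathcal G^\delta_\infty$ and $h(G)=0$, then after relabelling the slopes in the support of $\mu_g$ are exactly the true slopes of group $g$.*

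Suppose that $h(G_n)/\mathcal L(G_n)\to0$ along a sequence in $\mathcal G_\infty^\delta$. Pass to a weakly convergent subsequence and label the groups by applying Lemma 2 to its limit.

For large $n$, each true slope is within $\delta/2$ of a slope used by its own group. It is therefore at least $\delta/2$ from the slopes used by other groups. Consequently,
$$|\eta-\eta_j|\le C\min_{j'}|\eta-\eta_{j'}|\qquad\mu_{g,n}\text{-almost everywhere on }V_j.\tag{6}$$

**Step 1 - Normalization.** For $f\in C^2(\Omega\times E)$, define
$$R^z_{j,n}f=\int_{V_j}f(\xi)\chi_z\,d\mu_{g,n}-c_jf(\xi_j)\chi_z(\theta_j).$$
Let $b_n$ be the outer-gate part of the loss in our labelling, and put
$$D_n=b_n+\sum_j\int_{V_j}|\xi-\xi_j|^2d\mu_{g,n}+\sum_j\max_{|z|=1}\Big(|R^z_{j,n}1|+|R^z_{j,n}(\xi-\xi_j)|\Big).$$
This sequence is bounded, and the mean value property in $z$ gives $D_n\ge\mathcal L(G_n)$. We will reach the contradiction $D_n=o(D_n)$.

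By Taylor's theorem in $\xi$, the functionals $R^z_{j,n}/D_n$ are uniformly bounded on $C^2$ for $|z|=1$. By Cauchy's formula, so is each $z$-derivative at $0$. Along a subsequence, the derivatives of order $l\le2m$ have weak-* limits $T_j^{(l)}$. When $k_1\ge2$, we may also assume that the functionals
$$f\mapsto\big(q_{g,n}f(a_{g,n})-q_g^*f(a_g^*)\big)/D_n$$
have weak-* limits $S_g$.

All denominators in $A_{g,n}$ are averages of $\bar K$. Hence, pointwise on $O$,
$$A_{g,n}\to A_g\ge c,\qquad (A_{g,n}-A_g^*)/D_n\to\dot A_g,$$
with $A_g$ and $\dot A_g$ regular. Writing $\bar K_j=\bar K(x,\omega_j)$ and $f_j^\sharp=f^\sharp(x,\theta_j)$, we have the exact identity
$$\frac{E_{G_n}f-E_{G_*}f}{D_n}=\sum_j\left\{A_{g,n}\frac{\int_{V_j}\bar Kf^\sharp d\mu_{g,n}-c_j\bar K_jf_j^\sharp}{D_n}+\frac{A_{g,n}-A_g^*}{D_n}\,c_j\bar K_jf^\sharp_j\right\}.\tag{7}$$
The left side tends to zero in $L^1(B)$ by (4). So any analytic pointwise limit of the right side vanishes throughout $O$.

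**Step 2 - The slopes.** Take $f=Q$ in (7) and pass to the limit. Put $x=tu$, divide by $t^{2m}$ and let $t\to\infty$. This gives
$$\sum_jA_g(\infty u)\,T_j^{(0)}\big(e^{u\cdot\omega}Q_0(u,\eta)\big)=0 .$$
The function in parentheses is nonnegative and vanishes at every $\xi_j$. Each summand is therefore nonnegative, and hence zero. Integrating over $u$ by bounded convergence, and using (5) and (6), we obtain
$$\int_{V_j}|\eta-\eta_j|^2d\mu_{g,n}=o(D_n).\tag{8}$$

**Step 3 - Separation of the experts.** Consider any subsequence and any $z_n\to z$ on the unit circle along which each $R^{z_n}_{j,n}/D_n$ has a weak-* limit $T_j$. Put $v_j=T_j(\eta-\eta_j)$. For smooth $f$ and $\psi$,
$$T_j\big(f(\omega)\psi(\eta)\big)=\psi(\eta_j)\,T_jf+f(\omega_j)\,\nabla\psi(\eta_j)\cdot v_j .$$
Indeed, the omitted integrand is $O(|\xi-\xi_j||\eta-\eta_j|)$, whose integral is $o(D_n)$ by (8) and Cauchy–Schwarz.

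Thus (7) with $f=e^{z_ny}$ yields
$$\sum_je^{z\eta_j\cdot x}\Big\{A_g\big[T_j\bar K(x,\cdot)+z(v_j\cdot x)\bar K_j\big]+\dot A_g\,c_j\chi_z(\theta_j)\bar K_j\Big\}=0 .$$
On every ray $tu$ for which the numbers $\eta_j\cdot u$ are distinct, each brace vanishes by (F1). Such rays are dense. All terms in a brace are bounded along the ray except the one containing $v_j\cdot x$, so $v_j=0$. What remains is
$$T_jK(x-\cdot)=\lambda_g(x)\,c_j\chi_z(\theta_j)K(x-\omega_j)\quad\text{on }O,\qquad\lambda_g=-\dot A_g/A_g.\tag{9}$$
Each group has two distinct centres, so Lemma 1 shows that $\lambda_g$ is constant. By its definition, it depends neither on $z$ nor on the subsequence.

**Step 4 - The inner gates.** Take $z_n=1$, and write $w=\omega-\omega_j$. Equation (9) at $x=\omega_j+tu$ says that $T_j(e^{t-|tu-w|})$ is the same for all large $t$. It therefore equals its limit $T_j(e^{u\cdot w})$. For a fixed large $t$,
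$$e^{u\cdot w}-e^{t-|tu-w|}\ge c\big(|w|^2-(u\cdot w)^2\big),$$
and the left side vanishes at $w=0$. Sum over $u=\mathbf e_1,\mathbf e_2$ and use $\chi_1\ge c$. Since the subsequence was arbitrary,
$$\int_{V_j}|\omega-\omega_j|^2d\mu_{g,n}=o(D_n).\tag{10}$$

Return to a general sequence $z_n$. By (10) and Taylor's theorem, (9) becomes
$$T_j1+T_j(\omega-\omega_j)\cdot\frac{x-\omega_j}{|x-\omega_j|}=\lambda_gc_j\chi_z(\theta_j).$$
Hence $T_j(\omega-\omega_j)=0$ and $T_j1=\lambda_gc_j\chi_z(\theta_j)$. As $z_n$ was arbitrary,
$$R^z_{j,n}(\xi-\xi_j)/D_n\to0,\qquad R^z_{j,n}1/D_n\to\lambda_gc_j\chi_z(\theta_j)$$
uniformly on the circle, and so also at $z=0$.

Within a group, $\sum_jR^0_{j,n}1=0$ and $\sum_jc_j=1$. Thus $\lambda_g=0$. Together with (8) and (10), this proves $D_n=b_n+o(D_n)$, which finishes the case $k_1=1$.

**Step 5 - The outer gate.** Now $\dot A_g=0$ and $T_j^{(0)}=0$, so $\pi_{g,n}=A_{g,n}N_{g,n}=\pi_g^*+o(D_n)$ on $O$. Put $P_{g,n}=q_{g,n}K(x-a_{g,n})$ and $P_n=\sum_gP_{g,n}$. Then
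$$P_{g,n}/P_g^*=P_n/P^*+o(D_n).$$
Hence $S_gK(x-\cdot)=\lambda P_g^*$ for one function $\lambda$ common to all groups. By Lemma 1, $\lambda$ is constant, and $P_{g,n}/P_g^*=1+\lambda D_n+o(D_n)$ at each point of $O$.

Compare the logarithms of this ratio at $x=a_g^*\pm t\mathbf e_l$ for a fixed large $t$. With $w=a_{g,n}-a_g^*$, we get
$$\frac{4tw_l}{|t\mathbf e_l+w|+|t\mathbf e_l-w|}=|t\mathbf e_l+w|-|t\mathbf e_l-w|=o(D_n).$$
So $a_{g,n}-a_g^*=o(D_n)$, and then $q_{g,n}=(1+\lambda D_n)q_g^*+o(D_n)$. Summing over $g$ gives $\lambda=0$. Therefore $b_n=o(D_n)$, the desired contradiction. ∎

### 5.3 Proof of Theorem 3

Write $b=(\tau,\nu)$. The first lemma uses the heat equation $\partial_\nu\phi=\frac12\partial_\tau^2\phi$.

**Lemma 3.** *There is a probability measure $\varpi$ on $I\times[\min J,\nu_1]$ such that $\phi_{\theta_1}=\int\phi_{(\eta_1,b)}\,d\varpi(b)$, with the following property. Let $\theta'=(\eta',\tau',\nu')$ satisfy $\min J<\nu'<\nu_1$ and $\tau'+(\eta'-\eta_1)\cdot x\in\operatorname{int}I$ on $\mathcal X$. Then*
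$$\phi_{\theta'}(y|x)=\int\kappa_{\theta'}(x,b)\,\phi_{(\eta_1,b)}(y|x)\,d\varpi(b)\qquad(x\in\mathcal X),$$
*where $\kappa_{\theta'}(\cdot,b)$ is holomorphic and uniformly bounded on a fixed complex neighbourhood of the convex hull of $\mathcal X$.*

*Proof.* Run a Brownian motion $W$ from $\tau_1$. Let $\sigma$ be the minimum of its exit time from $\operatorname{int} I$ and an independent uniform time on $[0,\nu_1-\min J]$. Let $\varpi$ be the law of $(W_\sigma,\nu_1-\sigma)$. Optional stopping gives the first identity. On $R=\operatorname{int}I\times(\min J,\nu_1)$, the density of $\varpi$ is a multiple of the Dirichlet heat kernel, so it is continuous and positive.

Let $I'\subset\operatorname{int}I$ be a compact interval containing all the values $t=\tau'+(\eta'-\eta_1)\cdot x$. Take $\zeta\in C_c^\infty(R)$ equal to 1 near $I'\times\{\nu'\}$. The function $H_t(\tau,\nu)=\phi(\tau|t,\nu'-\nu)1_{\nu<\nu'}$ satisfies $PH_t=\delta_{(t,\nu')}$, where $P=-\partial_\nu-\frac12\partial_\tau^2$.

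Set $\rho_t=\delta_{(t,\nu')}-P(\zeta H_t)$. Integration by parts gives $\phi(y|t,\nu')=\int\rho_t(b)\phi(y|b)\,db$. The function $\rho_t$ is a combination of $H_t$ and $\partial_\tau H_t$ on the support of $\nabla\zeta$, which avoids $I'\times\{\nu'\}$. It is therefore holomorphic and uniformly bounded for complex $t$ near $I'$. Divide $\rho_t$ by the density of $\varpi$, and translate $y$ by $\eta_1\cdot x$. ∎

Now let $\mathcal X\subset\operatorname{int}\Omega$. Choose a small convex open neighbourhood $U$ of the convex hull of $\mathcal X$, with $\bar U\subset\operatorname{int}\Omega$ and no true centre on $\partial U$. Put $r_j=|x-\omega_j|$.

Let $\mathcal A$ consist of the functions on $\bar U$ that are smooth away from the centres and, near each $\omega_j\in U$, have the form
$$\text{affine}+\text{constant}\cdot r_j+f,\qquad|\partial^\gamma f|\le C_\gamma r_j^{3/2-|\gamma|}\ \text{ for all }\gamma.\tag{11}$$
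A family in $\mathcal A$ is *bounded* if these coefficients and all derivative bounds are uniform. Products of bounded families are bounded. The functions $e^{-r_j}/\sum_{j'}c_{j'}e^{-r_{j'}}$ form a bounded family as the probability vector $(c_{j'})$ varies, because they are uniformly smooth functions of the distances.

**Lemma 4.** *There are a finite positive measure $\mu_0$ on $\Omega$, with $K*\mu_0\in\mathcal A$, and a linear map $f\mapsto\sigma_f$ such that $K*\sigma_f=f$ on $U$ for $f\in\mathcal A$. On every bounded family, $|\sigma_f|\le C\mu_0$.*

*Proof.* Let $\Lambda=cL^{(d+1)/2}$ be the inverse of convolution with $K$.

*Smooth functions.* Fix an integer $l>3d/2+1$ and $\zeta\in C_c^\infty(\operatorname{int}\Omega)$ equal to 1 near $\bar U$. Define
$$\mathcal K:H^{l-d-1}(\mathbb R^d)\to H^l(U),\qquad\mathcal K\rho=K*(\zeta\rho)|_U .$$
If $\mathcal E$ is a bounded extension operator, then $\mathcal K\Lambda\mathcal Ef=f-K*((1-\zeta)\Lambda\mathcal Ef)$. The last term is smoothing on $\bar U$, hence compact. So $\mathcal K$ has closed range.

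A functional annihilating this range is a distribution $\psi$ supported in $\bar U$ with $K*\psi=0$ near $\bar U$. Its mollifications satisfy $\langle\psi_\epsilon,K*\psi_\epsilon\rangle=0$ for small $\epsilon$. Since $\widehat K>0$, we get $\psi=0$. Thus $\mathcal K$ is onto and has a bounded right inverse. By Sobolev embedding, smooth functions are represented by bounded densities on $\Omega$.

*Singular parts.* Using cutoffs, write $f\in\mathcal A$ as a smooth function, plus multiples of $K(\cdot-\omega_j)$, plus functions $f_j$ supported near $\omega_j$ that obey the derivative bounds in (11). Decompose dyadically:
$$f_j=\sum_{i\ge0}2^{-3i/2}\varphi_i\big(2^i(\cdot-\omega_j)\big),$$
where the $\varphi_i$ are uniformly smooth with a common compact support.

The derivatives of order at most $d$ of $(4^{-i}+|\xi|^2)^{(d+1)/2}\widehat\varphi_i$ are bounded in $L^1$. Hence
$$|\Lambda f_j|\le C\sum_{i\ge0}2^{i(d-1/2)}(1+2^ir_j)^{-d}\le Cr_j^{1/2-d}.$$
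The difference $f_j-K*(1_\Omega\Lambda f_j)$ is smooth on $\bar U$, and is handled by the first part.

*The dominating measure.* Let $\mathcal B_s$ be the Bessel kernel, with Fourier transform $(1+|\xi|^2)^{-s/2}$. The kernel $\mathcal B_{1/2}$ is positive and of order $|x|^{1/2-d}$ near $0$. So we may take
$$\mu_0=\sum_{\omega_j\in U}\delta_{\omega_j}+1_\Omega\Big(1+\sum_{\omega_j\in U}\mathcal B_{1/2}(\omega-\omega_j)\Big)d\omega .$$
Finally, $K*\mathcal B_{1/2}=c\mathcal B_{d+3/2}$. By the series for the modified Bessel function of order $3/4$, this equals $F_1(|x|^2)+|x|^{3/2}F_2(|x|^2)$ with $F_1,F_2$ entire. Truncation to $\Omega$ changes the potentials by functions smooth on $\bar U$, so $K*\mu_0\in\mathcal A$. ∎

**Proof of (a).** We change only the group of expert 1, whose inner gate values we call $w_j(x)$. Let $\theta_0=(\eta_1+v,\tau_1,\nu')$, with $v\ne0$ small and $\min J<\nu'<\nu_1$. Lemma 3 applies to $\theta_0$ and to each other $\theta_j$ in the group. Take $U$ small enough that the resulting kernels are holomorphic near $\bar U$. For every $\gamma>0$,
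$$\sum_jw_j\phi_{\theta_j}=\gamma\phi_{\theta_0}+\int(1+f_b)\,\phi_{(\eta_1,b)}\,d\varpi(b),\qquad f_b=\sum_{j\ne1}w_j\big(\kappa_{\theta_j}(\cdot,b)-1\big)-\gamma\kappa_{\theta_0}(\cdot,b).$$
Put $N_0=K*\mu_0$. If $1-c_1\le\gamma$, the functions $N_0f_b/\gamma$ lie in a fixed bounded family. By Lemma 4, $N_0f_b=K*\sigma_b$ with $|\sigma_b|\le C\gamma\mu_0$.

Fix $\gamma\le1/C$. Then
$$\gamma\,\mu_0(d\omega)\,\delta_{\theta_0}(d\theta)+(\mu_0+\sigma_b)(d\omega)\,\delta_{\eta_1}(d\eta)\,\varpi(db)$$
is a positive measure. Its numerator in (1) is $N_0\sum_jw_j\phi_{\theta_j}$. Integrating over $y$ shows that its denominator is $N_0$. Normalizing this measure proves (a).

**Proof of (b).** This measure lives on two bounded sets of dimension $d+2$. Split it into at most $k$ positive measures, each with a single slope, mass at most $C/k$, and diameter at most $Ck^{-1/(d+2)}$. Replace each piece by one independent random atom drawn from it, with the same mass. The slope loss is unchanged and positive.

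The new numerator is unbiased. All variances are at most $\nu_1$, so its variance at $(x,y)$ is at most
$$Ck^{-1-2/(d+2)}e^{-2y^2/(3\nu_1)}.$$
The denominator has variance at most $Ck^{-1-2/(d+2)}$ and is bounded below. Since $e^{-2y^2/(3\nu_1)}/p_{G_*}$ is integrable in $y$ uniformly in $x$, the expected value of $h^2$ is at most $Ck^{-1-2/(d+2)}$. Some realization attains this bound. ∎

### 5.4 Proof of Theorem 4

**Odd dimensions.** Here $s=(d+1)/2$ is an integer, and $Y=L^{s-1}K$ is a positive multiple of the fundamental solution of $L$. For affine $\ell$,
$$L^i(\ell f)=\ell L^if-2i\,\nabla\ell\cdot\nabla L^{i-1}f .$$
By induction, if $P$ has degree at most $l$ and degree-$l$ part $P_l$, then
$$L^{s+l-1}\big(P\,K(\cdot-\omega)\big)=(-2)^l\frac{(s+l-1)!}{(s-1)!}\,P_l(\nabla)Y(\cdot-\omega)\quad\text{away from }\omega.\tag{12}$$

The true weights are constant, so $P_\theta=Q^\sharp(\cdot,\theta)-E_{G_*}Q$ is a polynomial with degree-$2m$ part $Q_0(\cdot,\eta)$. By (4), $\int K(x-\omega)P_\theta(x)\,d\mu$ has $L^1(B)$ norm at most $Ch(G)$. Test it against $L^{s+2m-1}\psi$, with $\psi\in C_c^\infty(\operatorname{int}B)$. By (12),
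$$\Big|\int Q_0(\nabla,\eta)(Y*\psi)(\omega)\,d\mu\Big|\le C_\psi\,h(G).\tag{13}$$

The function $F(\omega)=\int_{S^{d-1}}e^{u\cdot\omega}du$ solves $LF=0$. We claim that it lies in the $C^{2m}(\Omega)$ closure of the functions $Y*\psi$. A functional annihilating those functions annihilates $Y(x-\cdot)$ for $x\in B$, and hence for all $x\in O$ by analyticity. If $\zeta$ is a cutoff equal to 1 near $\Omega$, then $\zeta F=cY*L(\zeta F)$, and $L(\zeta F)$ is supported in $O$. So the functional annihilates $F$, which proves the claim.

By (5), $Q_0(\nabla,\eta)F\ge c\prod_j|\eta-\eta_j|^2$ on $\Omega$. The coefficients of $Q_0(\nabla,\eta)$ are at most $C\prod_j|\eta-\eta_j|^2$. So one sufficiently close $Y*\psi$ satisfies the same lower bound with $c/2$, for all $\eta$. Now (13) proves (a).

**Even dimensions.** We use the anti-locality of $L^{1/2}$, which goes back to [22]. That nonlocal operators have strong approximation properties is an idea of [3, 6]. Quantifying it by extension, propagation of smallness and duality follows Rüland and Salo [20].

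Choose a closed ball $B'\subset\Omega\setminus\mathcal X$ and put $N_0=K*1_{B'}$. With $\theta_0$ as in Section 5.3, the functions $f_b=N_0\kappa_{\theta_0}(\cdot,b)$ are holomorphic and uniformly bounded near $\mathcal X$.

*Step 1 - A stability estimate.* We show that, for some $\vartheta\in(0,1)$, every signed measure $\psi$ on $\mathcal X$ satisfies
$$\Big|\int f_b\,d\psi\Big|\le C\|K*\psi\|_{L^1(B')}^\vartheta\|\psi\|_{TV}^{1-\vartheta}.\tag{14}$$
Normalize $\|\psi\|_{TV}=1$ and put $a=\|K*\psi\|_{L^1(B')}$. Let $w$ be the decaying solution of $(L-\partial_t^2)w=\psi\otimes\delta_0$ on $\mathbb R^{d+1}$. It is even in $t$. It also extends holomorphically, with uniform bounds, near each compact subset of the connected set $D=\mathbb R^{d+1}\setminus(\mathcal X\times\{0\})$.

The Fourier transform gives
$$w(\cdot,0)=\tfrac12L^{-1/2}\psi=cL^{d/2}(K*\psi).$$
Since $d$ is even, $L^{d/2}$ is a differential operator. By (F2) and Cauchy's estimates, $|w(\cdot,0)|\le Ca^{\vartheta'}$ on a complex neighbourhood of the centre of $B'$, for some $\vartheta'>0$. Near that point,
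$$w(\cdot,t)=\sum_{i\ge0}\frac{t^{2i}}{(2i)!}L^iw(\cdot,0).$$
Cauchy's estimates give $|L^iw(\cdot,0)|\le C^{i+1}(2i)!\,a^{\vartheta'}$, so $|w|\le Ca^{\vartheta'}$ on a fixed ball in $\mathbb R^{d+1}$. By (F2) again, $|w|\le Ca^\vartheta$ on any fixed compact subset of $D$, with $\vartheta$ depending on that subset.

The same series, started from $f_b$, gives a uniformly bounded solution $\tilde f_b$ of $(L-\partial_t^2)\tilde f_b=0$ near $\mathcal X\times\{0\}$. For a fixed cutoff $\zeta$ equal to 1 near that set,
$$\int f_b\,d\psi=\int w\,(L-\partial_t^2)(\zeta\tilde f_b).$$
The second factor is uniformly bounded and supported in a fixed compact subset of $D$. This proves (14).

*Step 2 - Approximation.* For small $t>0$, let $M=C't^{-(1-\vartheta)/\vartheta}$ with $C'$ large. Young's inequality bounds (14) by $M\|K*\psi\|_{L^1(B')}+t\|\psi\|_{TV}$. By Hahn–Banach separation in $C(\mathcal X)$, there are functions $\sigma_b$ on $B'$ with
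$$|\sigma_b|\le M,\qquad\sup_{\mathcal X}|K*\sigma_b-f_b|\le2t .$$
The family $(f_b)$ is relatively compact, so $b\mapsto\sigma_b$ can be chosen measurable with finitely many values.

*Step 3 - The model.* Put $\gamma=1/M$, and normalize the positive measure
$$1_{B'}d\omega\,\Big[\sum_{j\ne1}c_j\delta_{\theta_j}+c_1\gamma\,\delta_{\theta_0}+c_1\big(1-\gamma\sigma_b(\omega)\big)\delta_{\eta_1}(d\eta)\,\varpi(db)\Big].$$
By Lemma 3, its numerator before normalization is
$$N_0p_{G_*}+c_1\gamma\int(f_b-K*\sigma_b)\,\phi_{(\eta_1,b)}\,d\varpi=N_0p_{G_*}\big(1+O(\gamma t)\big).$$
Thus $h\le C\gamma t\le Ct^{1/\vartheta}$, while $\mathcal S\ge c\gamma\ge ct^{(1-\vartheta)/\vartheta}$. Both quantities are weakly continuous, so a finitely supported approximation satisfies the same bounds up to constants. This proves (b) with $\beta=1-\vartheta$. ∎

### 5.5 Proof of Proposition 2

Let $Z_l$ follow the $l$-point Gauss–Hermite law. It satisfies $|Z_l|\le2\sqrt l$ and has the same moments as $Z\sim N(0,1)$ through order $2l-1$. Put $s=c_0/\sqrt l$ with $c_0$ small. Replace each true atom by the law of
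$$(\omega_j+sZ_l\mathbf e_1,\ \eta_j-s^2\mathbf e_1,\ \tau_j+sZ_l,\ \nu_j-s^2).$$
Every slope moves by the same vector of length $c_0^2/l$. Every gate numerator acquires the same factor, so the total gate weight of each true expert is unchanged.

The density of expert $j$ becomes the normalization of $\mathbb Ef(sZ_l)$, where
$$f(t)=e^{tx_1}\phi(y\,|\,\eta_j\cdot x+\tau_j+t-s^2x_1,\ \nu_j-s^2).$$
Completing the square gives $\mathbb Ef(sZ)=e^{s^2x_1^2/2}\phi_{\theta_j}$.

For complex $t$, we have $\|f(t)\|_{L^1(dy)}\le Ce^{C|t|^2}$. So the $i$-th Taylor coefficient of $f$ has norm at most $C^ii^{-i/2}$. For $i\ge2l$, the $i$-th moments of $Z$ and $Z_l$ are at most $(2\sqrt i)^i$. The quadrature error in $L^1(dy)$ is therefore at most $2\sum_{i\ge2l}(2Cs)^i\le l^{-l}$ when $c_0$ is small. Squared Hellinger distance is at most total variation distance, and the claim follows. ∎

## Appendix A: Proof for Density Estimation

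We use [4, Theorem 7.4]. Let $H_B(v,r)$ be the $L^2$ bracketing entropy, at size $v$, of the square roots of those densities $(p_G+p_{G_*})/2$ that are within Hellinger distance $r$ of $p_{G_*}$. Suppose that
$$\Psi(r)\ge r\vee\int_{r^2/2^{13}}^rH_B(v,r)^{1/2}dv,$$
that $\Psi(r)/r^2$ is nonincreasing, and that $\sqrt n\,r_n^2\ge C\Psi(r_n)$ for a universal $C$. Then $\mathbb P(h(\widehat G_n)>r)\le Ce^{-nr^2/C^2}$ for $r\ge r_n$.

It suffices to bound the entropy for $\mathcal G^\delta_\infty$. The models concerned have $h(G)\le4r$ by [4, Lemma 4.2], and so $\mathcal L(G)\le Cr$ by Theorem 1.

**A weighted norm.** Choose $\bar\nu$ with $\max J<\bar\nu<2\max_j\nu_j$. For small $u>0$, put
$$\Gamma(y)=e^{-y^2/(2\bar\nu)},\qquad w(x)=1+\sum_j\frac1{|x-\omega_j|\vee u},\qquad\|f\|=\sup_{\mathcal X\times\mathbb R}\frac{|f|}{w\Gamma}.$$
Then $\sup_x\int\Gamma^2/p_{G_*}\,dy<\infty$. Also $\mathbb Ew(X)^2\le C\log(1/u)$, because $d\ge2$.

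Let $M_g=\int K(x-\omega)\phi_\theta\,d\mu_g$. The denominators $\int M_g\,dy$ are bounded below, and $M_g\le C\Gamma$. So $u$-nets for the $M_g$ and for the outer parameters give a $Cu$-net for the densities. This yields brackets of size $Cu\sqrt{\log(1/u)}$.

On $V_j$, write
$$K(x-\omega)=K(x-\omega_j)\Big(1+\frac{(x-\omega_j)\cdot(\omega-\omega_j)}{|x-\omega_j|\vee u}\Big)+R_j(x,\omega).$$
We always have $|R_j|\le2|\omega-\omega_j|$. If $|\omega-\omega_j|\ge u$, then $|R_j|\le Cw(x)|\omega-\omega_j|^2$. This follows from Taylor's theorem when $|x-\omega_j|\ge2|\omega-\omega_j|$, and from the first bound otherwise.

**The main terms.** These are finitely many fixed bounded functions of $x$, multiplied by integrals of $\phi_\theta$ against signed measures of bounded variation. The map $\theta\mapsto\phi_\theta/\Gamma$ has a bounded holomorphic extension near the expert set. Piecewise Taylor expansion, in the spirit of [5], puts these integrals within $u$ of a space of dimension $C\log^{d+2}(1/u)$. Their entropy is at most $C\log^{d+3}(1/u)$.

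**The remainders.** Those with $|\omega-\omega_j|<u$ contribute $O(u)$ in norm. Since $\mathcal L\le Cr$, the rest lie in $Cr$ times the closed convex hull of $0$ and the functions
$$R_j(x,\omega)\phi_\theta(y|x)/|\omega-\omega_j|^2 .$$
After division by $w\Gamma$, these functions are uniformly bounded and $u^{-C}$-Lipschitz in all variables. They are at most $u$ when $|y|\ge C\sqrt{\log(1/u)}$.

Apply Maurey's sampling argument [15] with $\lceil C(r/u)^2\log(1/u)\rceil$ draws. Hoeffding's inequality on a grid of $u^{-C}$ points $(x,y)$ gives an approximation with error $Cu$. Rounding the sampled parameters to a grid of size $u^{-C}$ bounds the entropy by $C(1+r^2/u^2)\log^2(1/u)$.

Combining the two parts gives
$$H_B(v,r)\le C(r/v)^2\log^3(e/v)+C\log^{d+3}(e/v).$$
Since $d\ge2$, we may take $\Psi(r)=Cr\log^{(d+3)/2}(e/r)$. This proves Proposition 1. ∎

## Appendix B: Proof of Lemma 1

Choose coordinates in which $\omega_1=-a\mathbf e_1$ and $\omega_2=a\mathbf e_1$, with $a>0$. Extend the dot product bilinearly to $\mathbb C^d$.

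**Step 1 - Continuation.** The complex sphere $\Sigma=\{u:u\cdot u=1\}$ is connected, since $d\ge2$. So is the manifold
$$\mathcal W=\{(t,u)\in\mathbb C\times\Sigma:\ |t|>4|u|\max_{\omega\in\Omega}|\omega|\}.$$
On $\mathcal W$, define with the principal square root
$$r_\omega(t,u)=t\sqrt{1-2u\cdot\omega/t+|\omega|^2/t^2}.$$
Then $r_\omega^2=(tu-\omega)\cdot(tu-\omega)$ and $r_\omega(-t,-u)=-r_\omega(t,u)$. The map $(t,u)\mapsto tu$ is locally biholomorphic.

Write $r_j=r_{\omega_j}$. The holomorphic functions $e^{r_j}T_j(e^{-r_\omega})$, for $j=1,2$, agree when $u$ is real and $t>0$. They therefore agree on $\mathcal W$; call their common value $\lambda(t,u)$.

Since $\cosh$ is even, the functions
$$\Phi(x)=2\cosh r_1+2\cosh r_2,\qquad \Xi(x)=(T_1+T_2)(2\cosh r_\omega)$$
are entire in $x\in\mathbb C^d$. Put $W=e^{-r_1}+e^{-r_2}$, and let a tilde denote evaluation at $(-t,-u)$. Then
$$\Phi(tu)=W+\widetilde W,\qquad \Xi(tu)=\lambda W+\tilde\lambda\widetilde W.\tag{15}$$

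**Step 2 - Divisibility.** Let $s_l=\pi(l+\frac12)$. The product formula for $\cosh$ gives
$$\Phi=4\cosh\frac{r_1+r_2}2\cosh\frac{r_1-r_2}2=4\prod_{l\ge0}\Big(1+\frac{x\cdot x+a^2}{s_l^2}+\frac{a^2x_1^2}{s_l^4}\Big).$$
Each factor vanishes simply on a quadric that is a linear image of $\Sigma$. These quadrics are distinct, smooth and connected.

Fix $l$. As $t\to\infty$, we have $r_1-r_2\to2au_1$ locally uniformly on $\Sigma$. The function $u_1$ is nonconstant and takes the value $\mathrm is_l/a$. By Hurwitz's theorem, $\{r_1-r_2=2\mathrm is_l\}$ is a nonempty hypersurface of $\mathcal W$. Its image under $(t,u)\mapsto tu$ contains an open piece of the $l$-th quadric.

On this hypersurface $W=\widetilde W=0$, so $\Xi=0$ by (15). By connectedness, $\Xi$ vanishes on the whole quadric. Thus $\Xi/\Phi$ is holomorphic outside the pairwise intersections of the quadrics. These have codimension at least two, so $\Xi/\Phi$ is entire.

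**Step 3 - Liouville's theorem.** Fix a real unit vector $u$. As complex $t\to\infty$, the functions $\lambda$ and $\tilde\lambda$ are holomorphic at infinity, and
$$W=e^{-t}\big(2\cosh(au_1)+O(1/t)\big),\qquad\widetilde W=e^{t}\big(2\cosh(au_1)+O(1/t)\big).$$
On the circles $|t|=\pi l$, we have $|\cosh t|\ge ce^{|\operatorname{Re}t|}$. By (15), $(\Xi/\Phi)(tu)$ is uniformly bounded on these circles for large $l$. It is therefore the constant $\lambda_0=(\Xi/\Phi)(0)$.

Now $(\lambda-\lambda_0)W+(\tilde\lambda-\lambda_0)\widetilde W=0$, and (F1) gives $\lambda(t,u)=\lambda_0$. This holds on every real ray, so $\lambda=\lambda_0$ outside $\Omega$ by analyticity. ∎

## Appendix C: Identifiability of the Groups

We prove Lemma 2. By Theorem 2, every fitted slope is a true slope.

Let $w_j^*$ be the product of the true outer and inner gate values of expert $j$. The identity $E_Ge^{zy}=E_{G_*}e^{zy}$ extends from $B$ to $O$. Apply (F1) for real $z\ne0$ and let $z\to0$. This gives
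$$w_j^*=\sum_gA_g\int_{\{\eta=\eta_j\}}\bar K(x,\omega)\,d\mu_g .$$
So each true slope is used by a fitted group, and by separation it is used by exactly one. Moreover, $\pi_g$ is the sum of the $w_j^*$ over the slopes used by $g$. This settles the case $k_1=1$.

Let $k_1\ge2$ and $X_\omega=K(x-\omega)$. A consequence of Ax's theorem [1] is that exponentials of algebraic functions are algebraically independent whenever the functions are $\mathbb Q$-linearly independent modulo constants. The functions $|x-\omega|$ for distinct $\omega$ have this property, because their singular points differ. So we may treat distinct $X_\omega$ as indeterminates.

For a true group $i$, let $Z_i=\sum_{j\in i}c_jX_{\omega_j}$, and let $Z_{ig}$ be the part of this sum used by fitted group $g$. Put $Z_0=\sum_iq_i^*X_{a_i^*}$ and $Z=\sum_gq_gX_{a_g}$. The identity for $\pi_g$ reads
$$\sum_iq_i^*X_{a_i^*}\frac{Z_{ig}}{Z_i}=\frac{q_gX_{a_g}Z_0}{Z}.\tag{16}$$

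Suppose that true group $i$ is split between fitted groups, and choose $g$ with $Z_{ig}\notin\{0,Z_i\}$. By (A.3), the linear form $Z_i$ divides neither $X_{a_i^*}$, nor $Z_{ig}$, nor the denominator of another true group. The left side of (16) thus has a pole along $Z_i=0$, which forces $Z=Z_i$. In particular, no other true group is split.

Some fitted group $g$ then receives none of the other $k_1-1$ true groups. For this $g$, (16) becomes $q_i^*X_{a_i^*}Z_{ig}=q_gX_{a_g}Z_0$. So $Z_{ig}$ has $k_1$ terms, while $Z_i=Z$ has at most $k_1$. Hence $Z_{ig}=Z_i$, contradicting the split.

Thus no true group is split. Each fitted group uses at least one slope, so the assignment of true groups to fitted groups is a bijection. ∎
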